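# A Classification of Unreliable Sensors for Almost-Sure Diagnosis of Discrete-Event Systems using Output Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yin and Li describe unreliable sensors of a discrete-event system by formulae of linear temporal logic (LTL). They propose one such formula, output fairness, as a substitute for random noise. We ask how much fairness this substitution requires. The plant is finite-state, and its run is arbitrary but does not react to the readings. Each possible reading has probability bounded away from zero, and false alarms are forbidden. We prove that faults are detected almost surely if and only if the plant is diagnosable under output fairness of some finite *order*, where order $k$ imposes fairness on $k$ consecutive readings. We then determine the worst-case order for $n$-state plants over every finite library of sensor types that includes unobservable transitions. Exactly four cases occur: $0$, $1$, $\Theta(n^2)$ and $2^{2^{\Theta(n)}}$. An elementary test on the library decides the case. Almost-sure diagnosability is in NL in the first three cases and is EXPSPACE-complete in the fourth. In particular, we identify exactly the libraries for which the original output fairness condition always agrees with random noise.

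## I. Introduction

### A. Backgrounds and Motivations

A diagnoser for a discrete-event system (DES) must infer faults from readings that may be lost or corrupted. If every sequence of readings is considered possible, many plants are declared non-diagnosable because of sequences that real sensors would not sustain forever. Dong, Yin and Li [1] address this by restricting the sensors with an LTL formula $\varphi$. They verify the resulting property, $\varphi$-diagnosability, in time polynomial in the plant and exponential in the formula.

One of their constraints is *output fairness*: a transition fired infinitely often produces each of its readings infinitely often. It is motivated in [1, Sec. VI-D] by sensors whose readings are random with unknown positive probabilities, and it is used there in place of a probabilistic model. This raises a question about the framework itself.

> Can an LTL sensor constraint always take the place of random noise, and how much fairness does it have to assume?

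### B. Literature Review on Fairness and Randomness in Diagnosis

Diagnosis under non-deterministic observations and under intermittent losses was studied in [3] and [4]. Output fairness was introduced in [2]. These works and [1] verify diagnosability for a given description of the sensors.

When the plant is also stochastic, almost-sure detection without false alarms is known as A-diagnosability [5], [6], and its verification is PSPACE-complete [7]. Here, as in [1], nothing is assumed about the choices of the plant. Non-determinism and probability are combined in the study of opacity in [8], where the observer sees an entire infinite observation.

Fairness is a classical abstraction of probability [9]. Fairness with respect to finite words is discussed in [10], and one-step fairness is known to be weaker than randomness for temporal planning goals [11]. Our hierarchy adapts word fairness so that it constrains only the sensors.

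Two lines of work are technically closest. First, deciding whether a probabilistic automaton stays safe with positive probability on some infinite word is PSPACE-complete [12], [13]. Our trap criterion and EXPSPACE upper bound are the subset argument for that problem, applied to a state estimator. Second, Calvanese et al. [14] proved by corridor tiling that the existence of a nonempty rewriting of a regular expression is EXPSPACE-complete. We borrow their pattern: a word is proposed, a substitution challenges it, and an automaton answers. In [14] the substitution is part of the input. Here it is a fixed library that produces at most one symbol per transition, and the construction must remain correct after any finite number of unnoticed errors.

### C. Our Approach and Contributions

We first show that output fairness of finite order is complete for almost-sure diagnosis in the setting of Section II (Theorem 1). Our main result, Theorem 2, then classifies all sensor libraries. A sensor type is the set of possible readings of a transition, and every library contains the unobservable type. The first applicable row gives the answer.

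| Condition on the library | Worst-case order | Verification |
|---|---|---|
| Distinct types are disjoint | $0$ | in NL |
| Every lossless type can produce every symbol | $1$ | in NL |
| Every type has a signature reading (Definition 4) | $\Theta(n^2)$ | in NL |
| Otherwise | $2^{2^{\Theta(n)}}$ | EXPSPACE-complete |

In the last case, some plants need an exponentially large Büchi automaton for *every* LTL constraint that holds almost surely and makes them diagnosable (Theorem 3). The three example plants of [1] use libraries from three different rows. To our knowledge, these completeness and classification results are new.

### D. Organizations

Section II fixes the model. Section III introduces the fairness hierarchy, and Section IV states the classification. Sections V and VI give the upper and lower bounds. Section VII applies the results to standard sensor models, and Section VIII concludes. Proofs are collected in the Appendix.

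## II. Preliminaries

### A. Observations under Unreliable Sensors

A plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with $n=|Q|$ states and fault events $\Sigma_F\subseteq\Sigma$. Every state has an outgoing transition. Each transition $\tau=(q,\sigma)$ has a nonempty set $\mathcal O(\tau)\subseteq\Delta\cup\{\varepsilon\}$ of possible *readings*, called its *type*. Here $\Delta$ is a finite set of symbols.

A *path* is a sequence of consecutive transitions, and a *run* is an infinite path from $q_0$. A *realization* of a path $\tau_1\tau_2\cdots$ is a sequence $s=(\tau_1,o_1)(\tau_2,o_2)\cdots$ of extended events with $o_i\in\mathcal O(\tau_i)$. Its observation $\Theta_\Delta(s)$ is the concatenation of its readings. Realizations of finite or infinite paths from $q_0$ are called *extended strings*. A path or string is *faulty* if it contains a fault event and *normal* otherwise.

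For $\alpha\in\Delta^*$, write $r\overset{\alpha}{\Rightarrow}r'$ if some normal path from $r$ to $r'$, possibly empty, has a realization with observation $\alpha$. Let
$$\mathcal N=\{\alpha: q_0\overset{\alpha}{\Rightarrow}r\text{ for some }r\}.$$
A faulty extended string is *detected* if the observation of one of its finite prefixes lies outside $\mathcal N$.

### B. Diagnosability under Sensor Constraints

A sensor constraint is an LTL formula whose atomic propositions are the extended events. Any other labeling of extended events can be expressed by disjunctions of these.

**Definition 1 ($\varphi$-Diagnosability [1]).** Call a finite extended string $\varphi$-feasible if it is a prefix of an infinite extended string satisfying $\varphi$. Plant $G$ is *$\varphi$-diagnosable* if every infinite faulty extended string satisfying $\varphi$ has a finite prefix whose observation is shared by no normal $\varphi$-feasible string.

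### C. Random Sensors

A *noise model* assigns to each run $w$ a probability measure $\Pr_w$ on its realizations. We require a constant $\eta>0$ such that, given any earlier readings, each possible reading of the next transition has probability at least $\eta$. Independent noise with fixed positive probabilities is an example, and correlated noise is also allowed. The run is fixed before the readings are drawn, so there is no feedback from the sensors to the plant.

**Definition 2 (Almost-Sure Diagnosability and Soundness).** Plant $G$ is *almost surely diagnosable* if $\Pr_w(\text{detected})=1$ for every faulty run $w$. A constraint $\varphi$ is *sound* if $\Pr_w(\varphi)=1$ for every run $w$.

Every finite normal extended string has positive probability under some run. A diagnoser without false alarms can therefore raise an alarm only outside $\mathcal N$. Thus almost-sure diagnosability says that some such diagnoser detects every fault with probability one.

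## III. Output Fairness of Higher Order

### A. Motivation and Main Idea

**Example 1.** Suppose that an unobservable fault leads to a self-loop of type $\{0,1\}$. An unobservable normal event leads to a cycle of two transitions, of types $\{0\}$ and $\{1\}$. The faulty string with observation $(01)^\omega$ is output fair and is never detected. Random noise, however, almost surely produces $00$, which reveals the fault.

The example suggests imposing fairness on blocks of readings. For a path $\pi=\tau_1\cdots\tau_k$, let $[\pi]=\bigwedge_{i=1}^k\bigcirc^{i-1}\tau_i$, where $\tau_i$ abbreviates the disjunction of its extended events. Define $[v]$ in the same way for a realization $v$ of $\pi$.

**Definition 3 (Output Fairness of Order $k$).** Let $\varphi_0=\texttt{true}$. For $k\ge1$, let
$$\varphi_k=\bigwedge_{|\pi|=k}\Big(\Box\Diamond[\pi]\ \to\bigwedge_{v\text{ realizes }\pi}\Box\Diamond[v]\Big).$$

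Formula $\varphi_1$ is the output fairness of [1] with all transitions fair. The plant of Example 1 is $\varphi_2$-diagnosable but not $\varphi_1$-diagnosable.

**Lemma 1.** *Each $\varphi_k$ is sound, and $\varphi_{k+1}$ implies $\varphi_k$ on infinite extended strings. For sound $\varphi$, plant $G$ is $\varphi$-diagnosable if and only if every infinite faulty extended string satisfying $\varphi$ is detected.*

### B. Completeness of the Hierarchy

A *trap* consists of a finite faulty extended string $u$ and an infinite path $w$ starting where $u$ ends, such that $uv$ is undetected for every realization $v$ of $w$. Put $\ell_n=n\,2^{2^n}$.

**Theorem 1.** *For every plant with $n$ states and every noise model, the following are equivalent.*

1. *$G$ is almost surely diagnosable.*
2. *$G$ has no trap.*
3. *$G$ is $\varphi_k$-diagnosable for $k=2^n\ell_n$.*
4. *$G$ is $\varphi$-diagnosable for some sound constraint $\varphi$.*

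The difficulty is that $\varphi_k$ does not say what the diagnoser knows when a block of readings occurs. The proof builds, for each long path, one block that reveals the fault whatever the current state estimate is.

By Theorem 1, almost-sure diagnosability does not depend on the noise model. For an almost surely diagnosable plant, let $\operatorname{ord}(G)$ be the least $k$ such that $G$ is $\varphi_k$-diagnosable.

## IV. Classification of Sensor Libraries

**Definition 4 (Libraries and Signatures).** A *library* $\mathcal S$ is a finite family of types with $\{\varepsilon\}\in\mathcal S$. We take $\Delta$ to be the set of symbols occurring in its types. A plant is *over* $\mathcal S$ if all its types belong to $\mathcal S$. A type is *lossy* if it contains $\varepsilon$, and *lossless* otherwise. A reading $o\in S$ is a *signature* of type $S$ if
$$\forall T\in\mathcal S:\quad o\in T\ \Rightarrow\ S\subseteq T .$$

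Intuitively, a transition that can imitate a signature of $S$ can imitate every reading of $S$. We assign $\mathcal S$ to the first of the following classes whose condition it meets.

- **Class I:** distinct types are disjoint.
- **Class II:** every lossless type equals $\Delta$.
- **Class III:** every type has a signature.
- **Class IV:** all remaining libraries.

Let $\kappa_{\mathcal S}(n)$ be the maximum of $\operatorname{ord}(G)$ over the almost surely diagnosable plants over $\mathcal S$ with at most $n$ states.

**Theorem 2.** *Fix a library $\mathcal S$.*

1. *In Class I, $\kappa_{\mathcal S}(n)=0$.*
2. *In Class II, $\kappa_{\mathcal S}(n)=1$ for $n\geq3$.*
3. *In Class III, $\kappa_{\mathcal S}(n)=\Theta(n^2)$.*
4. *In Class IV, $\kappa_{\mathcal S}(n)=2^{2^{\Theta(n)}}$.*

*Almost-sure diagnosability of plants over $\mathcal S$ is in NL in Classes I–III and is EXPSPACE-complete in Class IV.*

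Consequently, $\varphi_1$-diagnosability agrees with almost-sure diagnosability for all plants over $\mathcal S$ exactly when $\mathcal S$ is in Class I or II.

The procedure of [1] translates the constraint into a non-deterministic Büchi automaton (NBA). In Class IV, no choice of sound formula keeps this automaton small.

**Theorem 3.** *For every library in Class IV there are almost surely diagnosable plants $G_m$ over it, with $O(m)$ states, that have the following property. If $\varphi$ is sound and $G_m$ is $\varphi$-diagnosable, then every NBA for $\varphi$ has $\Omega(2^m/m)$ states.*

## V. Verification for Classes I–III

Call $(q,r)$ *confusable* if a faulty extended string ending in $q$ and a normal one ending in $r$ have the same observation. This is a reachability condition in the twin plant [15].

### A. Libraries with Signatures

The *signature graph* has the confusable pairs as vertices. It has an edge $(q,r)\to(q',r')$ if there are a transition $\tau$ from $q$ to $q'$ and a signature $o$ of $\mathcal O(\tau)$ with $r\overset{o}{\Rightarrow}r'$.

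**Proposition 1.** *Let $G$ be over a library in which every type has a signature. If the signature graph has a cycle, then $G$ has a trap. Otherwise $G$ is $\varphi_{n^2}$-diagnosable, and in Class I it is $\varphi_0$-diagnosable.*

### B. Libraries whose Lossless Types Produce Every Symbol

**Proposition 2.** *Let $G$ be over a library in which every lossless type equals $\Delta$. Consider the following conditions.*

- *(a) $G$ has a faulty run, and some normal cycle, reachable from $q_0$ by a normal path, contains a transition of lossless type.*
- *(b) There are a confusable pair $(q,r)$ and a cycle through $q$ such that $r\overset{o}{\Rightarrow}r$ for every possible reading $o$ of every transition of the cycle.*

*If either condition holds, then $G$ has a trap. Otherwise $G$ is $\varphi_1$-diagnosable.*

## VI. Lower Bounds for Classes III and IV

### A. Synchronization of Lossy Readings

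Lost readings allow a normal path to drift relative to a faulty one. We first remove this freedom. In Classes III and IV there is a lossless type $Z\ne\Delta$. Fix $z\in Z$, $x\in\Delta\setminus Z$, and a type $X$ containing $x$.

A *type graph* is a finite directed multigraph with an initial vertex and with edges labeled by types in $\mathcal S$. An infinite path *carries* a sequence $(o_i)$ over $\Delta\cup\{\varepsilon\}$ if the type of its $i$th edge contains $o_i$ for all $i$. In this definition $\varepsilon$ occupies a position like any other reading.

**Definition 5 (Synchronized Plant).** Let $A_N,A_F$ be type graphs, where every vertex of $A_F$ has an outgoing edge. Construct $G[A_N,A_F]$ as follows.

- Replace each edge of type $T$ by a *block* of five transitions of types $X,X,Z,T,Z$. The fourth transition is the *slot*.
- Add an initial state with two transitions of type $\{\varepsilon\}$, leading to the initial vertices of $A_N$ and $A_F$. The second is the only fault.
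- Add a self-loop of type $\{\varepsilon\}$ at each state without an outgoing transition, and give each transition its own event.

**Lemma 2.** *The plant $G[A_N,A_F]$ has the following properties.*

1. *An infinite faulty extended string is undetected if its slot readings are carried by a path of $A_N$ from the initial vertex.*
2. *Suppose that each infinite path of $A_F$ carries a sequence carried by no path of $A_N$, where paths may start at any vertex. Then the plant is almost surely diagnosable.*

Two cycles of coprime lengths now give the quadratic bound.

**Proposition 3.** *In Classes III and IV, $\kappa_{\mathcal S}(14p+6)>5p^2$ for every $p\ge1$.*

### B. Libraries without Signatures

A *test* is a non-deterministic finite automaton over an alphabet $\Lambda$. Its size counts its states and transitions. Given some tests, an infinite word is *$k$-legal* if every test accepts each of its nonempty factors of length at most $k$. It is *legal* if it is $k$-legal for all $k$.

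A type without a signature supplies random bits that the normal part of a plant can distinguish. We let the faulty part spell a word, while these bits select the factors to be tested.

**Lemma 3.** *Fix a library in Class IV. From at most four tests one can construct, in polynomial time, a plant $G$ over the library such that:*

1. *$G$ is almost surely diagnosable if and only if no infinite word is legal;*
2. *if some infinite word is $k$-legal, with $k\geq1$, then $G$ is not $\varphi_k$-diagnosable.*

*For fixed $\Lambda$, the number of states of $G$ is at most linear in the total size of the tests.*

An instance of *corridor tiling* consists of a tile set $P$, relations $H,V\subseteq P^2$, tiles $t_I,t_F$, and $m\geq 1$ in unary. A solution is a nonempty finite sequence of rows in $P^{2^m}$. Horizontally adjacent tiles must be in $H$ and vertically adjacent tiles in $V$. The first row must start with $t_I$, and the last row must end with $t_F$. Deciding whether a solution exists is EXPSPACE-complete; see [14], [16].

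**Lemma 4.**

1. *From a corridor tiling instance one can construct, in polynomial time, three tests that admit a legal infinite word if and only if the instance has a solution.*
2. *Over a fixed alphabet, for each $m\geq1$ there are four tests of total size $O(m)$ that admit a $2^{2^m}$-legal infinite word but no legal one.*

## VII. Applications of the Classification

The following statements concern the worst case over all plants built from a library.

### A. Event-Based Intermittent Losses

In the model of [4], a reliable observable event $\sigma$ has type $\{\sigma\}$ and an unreliable one has type $\{\sigma,\varepsilon\}$. Assume that some event is unreliable.

If all observable events are unreliable, the library is in Class II and output fairness is exact. This is the library of plant $G_2$ in [1]. If some observable event is reliable, as in plant $G_1$ of [1], the library is in Class III. Thus adding one reliable sensor raises the required order from $1$ to $\Theta(n^2)$.

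### B. State-Dependent Losses

In [1, Sec. VI-A], an event may be reliable at one state and unreliable at another. The library then contains $\{a\}$, $\{\varepsilon\}$ and $\{a,\varepsilon\}$, so the last type has no signature. As soon as a second symbol exists, the library is in Class IV. State dependence therefore raises the complexity of almost-sure diagnosis from NL to EXPSPACE-complete.

### C. Ambiguous Readings

Plant $G_3$, which motivates output fairness in [1], uses the types $\{o_1\}$, $\{o_2\}$ and $\{o_1,o_2\}$. Every library containing them is in Class IV. Order $1$ suffices for that particular plant, but other plants over such a library need doubly exponential order.

## VIII. Conclusion

For diagnosis without false alarms, and for runs that do not react to the readings, an LTL sensor constraint can always replace random noise. The library determines whether the worst-case order of fairness is zero, one, quadratic or doubly exponential. We have not treated plants that react to their readings, for which $\varphi_k$ need not hold almost surely when $k\ge2$. Nor have we treated additional fairness assumptions on the plant itself.

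## Appendix

We use the following consequence of König's lemma.

**(K)** If all finite prefixes of $\alpha=\alpha_1\alpha_2\cdots\in\Delta^\omega$ lie in $\mathcal N$, then some infinite normal extended string has observation $\alpha$.

Indeed, the state sequences $q_0\overset{\alpha_1}{\Rightarrow}r_1\overset{\alpha_2}{\Rightarrow}\cdots\overset{\alpha_i}{\Rightarrow}r_i$ form an infinite, finitely branching tree.

### Proof of Lemma 1

Fix a run, a path $\pi$ of length $k$ occurring infinitely often in it, and a realization $v$ of $\pi$. Beyond any position there are $j$ disjoint occurrences of $\pi$, for every $j$. The probability that none is realized as $v$ is at most $(1-\eta^k)^j$. Hence $v$ occurs infinitely often almost surely, and $\varphi_k$ is sound.

If $\pi$ occurs infinitely often, so does some extension of $\pi$ by one transition. Each realization of $\pi$ extends to a realization of that path. Thus $\varphi_{k+1}$ implies $\varphi_k$.

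Finally, each finite extended string has positive probability under some run. If $\varphi$ is sound, every finite extended string is therefore $\varphi$-feasible, and Definition 1 reduces to the stated condition. ∎

### Proof of Theorem 1

The implications (3)⇒(4)⇒(1) follow from Lemma 1.

(1)⇒(2). Given a trap $(u,w)$, consider the run that follows the path of $u$ and then $w$. With positive probability its realization begins with $u$, in which case it is undetected.

(2)⇒(3). For a finite extended string $u$, let
$$B(u)=\{r:q_0\overset{\Theta_\Delta(u)}{\Longrightarrow}r\}.$$
A faulty $u$ is detected exactly when $B(u)=\emptyset$. The set $B(uv)$ depends only on $B(u)$ and $v$, and it is empty if $B(u)$ is empty.

*Claim. If $u$ is faulty and $\pi=\tau_1\cdots\tau_{\ell_n}$ starts where $u$ ends, then $B(uv)=\emptyset$ for some realization $v$ of $\pi$.*

For $0\le i\le\ell_n$, let $p_i$ be the state after $i$ transitions of $\pi$, and put
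$$\mathcal E_i=\{B(uv):v\text{ realizes }\tau_1\cdots\tau_i\}.$$
The family $\mathcal E_{i+1}$ is determined by $\mathcal E_i$ and $\tau_{i+1}$. If the claim fails, no $\mathcal E_i$ contains $\emptyset$. There are at most $\ell_n$ possible pairs $(p_i,\mathcal E_i)$, so the pairs coincide for some $i<j$. Then $u$ and $\tau_1\cdots\tau_i(\tau_{i+1}\cdots\tau_j)^\omega$ form a trap. This proves the claim.

Now let $\pi$ be a path of length $k=2^n\ell_n$ from a state $q$, and cut it into $2^n$ segments of length $\ell_n$. Choose faulty strings $u_1,\dots,u_h$ ending in $q$, with $h\le2^n$, that represent all values of $B$ on such strings. Suppose that realizations $v_1,\dots,v_{j-1}$ of the first $j-1$ segments have been chosen. The claim gives a realization $v_j$ of segment $j$ with $B(u_jv_1\cdots v_j)=\emptyset$. Realize the segments after the $h$th arbitrarily. The resulting realization $v_\pi$ satisfies $B(uv_\pi)=\emptyset$ for every faulty $u$ ending in $q$.

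An infinite faulty extended string contains some path $\pi$ of length $k$ infinitely often. If the string satisfies $\varphi_k$, then $v_\pi$ occurs after the fault, so the string is detected. Lemma 1 gives (3). ∎

### Proof of Proposition 1

Consider an edge $(q,r)\to(q',r')$ given by $\tau$ and a signature $o$. We show that $r\overset{o'}{\Rightarrow}r'$ for every $o'\in\mathcal O(\tau)$.

If $o=\varepsilon$, then $\mathcal O(\tau)=\{\varepsilon\}$, because $\{\varepsilon\}\in\mathcal S$. Otherwise, exactly one transition in the witness for $r\overset{o}{\Rightarrow}r'$ reads $o$, and the others read $\varepsilon$. Its type includes $\mathcal O(\tau)$, so its reading can be changed to $o'$. Hence a faulty string witnessing a vertex on a cycle, followed by the transitions of that cycle repeated forever, is a trap.

Conversely, suppose that an undetected string has a prefix $uv$, where $u$ is faulty and $v$ consists of $n^2$ transitions that each read a signature. Take a normal string with observation $\Theta_\Delta(uv)$. Cut it into a prefix with observation $\Theta_\Delta(u)$ and $n^2$ possibly empty pieces whose observations are the successive readings of $v$. This gives a walk of $n^2$ edges in the signature graph, and hence a cycle.

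Every infinite faulty string satisfying $\varphi_{n^2}$ has a prefix $uv$ of this form. In Class I all readings are signatures, so every infinite faulty string has one. Lemma 1 completes the proof. ∎

### Proof of Proposition 2

Under (a), some normal run has infinitely many transitions of type $\Delta$, and all its other transitions are lossy. Thus $\mathcal N=\Delta^*$, and any faulty run gives a trap. Under (b), a faulty string witnessing $(q,r)$, followed by the repeated cycle, is a trap.

Suppose that (a) fails and that $s$ is an infinite faulty string that is undetected and satisfies $\varphi_1$. We prove (b).

Let $\Gamma$ be the set of symbols occurring infinitely often in $\Theta_\Delta(s)$. By $\varphi_1$, every transition fired infinitely often in $s$ has its type included in $\Gamma\cup\{\varepsilon\}$. Every sufficiently long prefix $u$ of $s$ is faulty and ends in a state $q$ on a cycle of such transitions. If $\Gamma=\emptyset$, any $r\in B(u)$ gives (b).

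Otherwise, (K) gives an infinite normal string $s'$ with the same observation as $s$. The transitions fired infinitely often in $s'$ form a strongly connected graph. They are all lossy, since (a) fails, and each symbol in $\Gamma$ is a possible reading of one of them. Hence $r\overset{o}{\Rightarrow}r$ for every state $r$ of this graph and every $o\in\Gamma\cup\{\varepsilon\}$. For sufficiently long $u$, a prefix of $s'$ with observation $\Theta_\Delta(u)$ ends in this graph. This gives (b). ∎

### Proof of Lemma 2

1\) Follow the given path of $A_N$ and copy all five readings of each faulty block. The result is a normal string with the same readings.

2\) Suppose that $(u,w)$ is a trap. After completing the current block, $w$ follows an infinite path of $A_F$. Choose a sequence $(o_i)$ carried by this path and by no path of $A_N$. Realize the $i$th block with readings $x,x,z,o_i,z$. By (K), some infinite normal string has an observation ending in
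$$(xx\,z\,o_1\,z)(xx\,z\,o_2\,z)\cdots .$$
Its observation is infinite, so it never uses an added self-loop.

Consider the two transitions of this normal string that produce the displayed $xx$ of group $i$. Neither is in position 3 or 5 of a block, since $x\notin Z$. No transition in position 3 or 5 lies between them, since $Z$ is lossless. Every slot is flanked by positions 3 and 5. The two transitions are therefore the first two of a single block, say block $j_i$.

Between the displayed pairs of groups $i$ and $i+1$ there are at most three symbols. The normal string passes through positions 3 and 5 a total of $2(j_{i+1}-j_i)$ times there, producing a symbol each time. Hence $j_{i+1}=j_i+1$. The last three transitions of block $j_i$ thus produce $z\,o_i\,z$, so its slot reads $o_i$. A path of $A_N$ therefore carries $(o_i)$, a contradiction. ∎

### Proof of Proposition 3

Since the library is not in Class I, it has types $S,T$ with readings $a\in S\cap T$ and $b\in S\setminus T$.

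Let $A_F$ be the cycle on $\mathbb Z_p$ whose edge leaving $0$ has type $S$ and whose other edges have type $T$. Let $A_N$ have vertex set $\mathbb Z_{p+1}$, an edge $i\to i+1$ of type $T$ for each $i$, and a parallel edge of type $S$ for each $i\ne0$. Both graphs start at $0$. The plant $G[A_N,A_F]$ has $14p+6$ states.

Every infinite path of $A_F$ carries a sequence with $b$ at every $p$th position. A path of $A_N$ carrying it would have to leave a nonzero vertex at all these positions. This is impossible because $\gcd(p,p+1)=1$. By Lemma 2, the plant is almost surely diagnosable.

Number the blocks of the unique faulty run from $0$. Let the slots with numbers divisible by $p(p+1)$ read $a$. Whatever the other readings are, a path of $A_N$ from $0$ carries the slot readings, so the string is undetected.

Between consecutive prescribed slots there are $5p^2+5p-1$ unconstrained transitions. The run has period $5p$ after the fault, so each such stretch contains every path of length $5p^2$ that occurs infinitely often. Assign each realization of each such path to infinitely many stretches, one per stretch. The resulting string satisfies $\varphi_{5p^2}$ and is undetected. ∎

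### Proof of Lemma 3

*Random bits.* Let $S$ be a type without a signature. Then $S$ is covered by types that do not include it. Choose a minimal such cover $T_0,\dots,T_\mu$. We have $\mu\ge1$. By minimality, for $b\in\{0,1\}$ there is $e_b\in S\cap T_b$ that lies in no other member of the cover.

*The checker.* We may assume that each test $K_j$ has one initial state and has a move on every letter from every state. The *commands* are $\mathsf{open}_j$, $\mathsf{skip}$ and $\mathsf{close}$. An automaton $W$ reads commands and letters alternately, starting with a command. Besides recording which of the two comes next, it is either idle, as it is initially, or in a state of a test.

- On $\mathsf{open}_j$, it enters the initial state of $K_j$.
- On $\mathsf{skip}$, it stays where it is.
- On $\mathsf{close}$, it becomes idle, except that a non-accepting state of a test has no move.
- On a letter, it follows the current test or stays idle.

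In an infinite sequence $c_1a_1c_2a_2\cdots$, a *challenge* is an interval $[i,i']$ with
$$c_i=\mathsf{open}_j,\qquad c_{i+1}=\dots=c_{i'}=\mathsf{skip},\qquad c_{i'+1}=\mathsf{close}.$$
It *fails* if $K_j$ rejects $a_i\cdots a_{i'}$. If some challenge fails, $W$ cannot read the sequence from any state. If none fails, $W$ can read it from its initial state, by following an accepting computation during each challenge and arbitrary computations elsewhere.

*Binary spelling.* Fix a surjection from $\{0,1\}^3$ onto the commands that sends $000$ to $\mathsf{close}$. Fix also an injective binary code for $\Lambda$ whose words have a common positive length $O(\log(|\Lambda|+1))$. Spell a command with code $b_1b_2b_3$ as $110\,b_10\,b_20\,b_30$, and a letter with code $b_1\cdots b_\lambda$ as $b_10\cdots b_\lambda0$.

Obtain $W'$ by replacing each transition of $W$ with a fresh path for each of its spellings. In $W'$, the factor $11$ occurs only at the beginning of a command.

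*The plant.* Obtain $A_N$ from $W'$ by giving each $0$-edge type $T_0$ and replacing each $1$-edge with parallel edges of types $T_1,\dots,T_\mu$.

The graph $A_F$ has one cycle through its initial vertex for each $a\in\Lambda$. This cycle, called a *frame*, spells $110\,{*}0\,{*}0\,{*}0$ followed by the spelling of $a$. Its edges $0$, $1$ and $*$ have types $T_0$, $T_1$ and $S$, respectively. Let $G=G[A_N,A_F]$. The time and size bounds are immediate.

Faulty runs correspond to infinite words over $\Lambda$. In a realization of such a run, decode a star reading as $0$ if it lies in $T_0$ and as $1$ otherwise. This assigns a command to each frame. A reading decoded as $1$ lies in one of $T_1,\dots,T_\mu$. Thus Lemma 2(1) gives:

**(U)** If no challenge fails, the realization is undetected.

*Part 1.* If a legal word exists, (U) applies to all realizations of its run. Hence $G$ is not almost surely diagnosable.

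Suppose that no word is legal. Any infinite path of $A_F$ ends in a sequence of whole frames, and some test rejects a nonempty factor of their letters. Choose the star bits so that this factor is challenged. On these frames, let the path carry $e_b$ for each bit $b$.

A path of $A_N$ carrying this sequence would yield a path of $W'$ spelling the same bits. The initial $11$ forces it to start at the beginning of a command. Commands and letters have fixed spelling lengths, and each spelling determines its command or letter. So $W$ would read a sequence with a failed challenge, which is impossible. Lemma 2(2) now applies.

*Part 2.* Take the run of a $k$-legal word. There are finitely many pairs $(\pi,v)$ in which $\pi$ is a path of length $k$ occurring infinitely often and $v$ realizes $\pi$. Choose occurrences of these paths, called *windows*, with a whole frame between consecutive windows. Do so in such a way that each pair $(\pi,v)$ is assigned infinitely many occurrences of $\pi$, and realize each window as assigned. Let every star outside the windows read $e_0$, and choose the remaining readings arbitrarily. The resulting string satisfies $\varphi_k$.

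A frame that meets no window has command $\mathsf{close}$. The frames $i,\dots,i'$ of a challenge must therefore all meet the same window, so there are at most $k$ of them. No challenge fails, and (U) shows that the string is undetected. ∎

### Proof of Lemma 4

We may assume $|P|\ge2$. We first add a clock that forces the tiling to restart.

*Strips.* A *content* consists of a tile $t$, a digit $d\in\{0,\dots,|P|-1\}$, a carry $c\in\{0,1\}$, and two flags, *first* and *last*. A nonempty sequence of contents is a *proper row* if the following hold.

- Its tiles respect $H$, and its flags are constant.
- The first carry is $1$. Each later carry is $1$ exactly when the preceding content has carry $1$ and digit $|P|-1$.
- A row flagged first starts with $t_I$, and a row flagged last ends with $t_F$.
- A row not flagged last has a digit other than $|P|-1$.

Proper rows are recognized by an automaton of size polynomial in $|P|$.

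Content $\gamma'$ *may follow* content $\gamma$ in two cases. Either $\gamma$ is flagged last and $\gamma'$ is flagged first, or $\gamma$ is not flagged last, $(t,t')\in V$, and $d'\equiv d+c\pmod{|P|}$. A *strip* is an infinite sequence of proper rows of length $2^m$ in which each content may follow the one in the same column of the preceding row.

Read the digits of a row as a number, least significant first. In a strip, this number increases by one after every row not flagged last. Hence infinitely many rows are flagged last. The rows after one of them, up to and including the next, form a solution.

Conversely, a shortest solution has distinct rows, and so has at most $|P|^{2^m}$ rows. Number them from $0$, flag the first and the last, and repeat them forever. This gives a strip. Thus strips exist exactly when solutions do.

*Encoding.* The alphabet consists of address letters $(b,c)\in\{0,1\}^2$ and content letters, which are contents with or without a mark. A *cell* is a word $(b_1,c_1)\cdots(b_m,c_m)$ followed by one content letter, where $c_1=1$ and $c_{i+1}=c_i\wedge b_i$. Its address is $b_1\cdots b_m$, least significant bit first. Its content letter must be marked exactly when all address bits are $1$.

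A *line* is a sequence of cells in which exactly the last is marked and whose contents form a proper row. Encode a strip by writing each row as a line with addresses $0,\dots,2^m-1$.

*Tests.* Test $K_1$ accepts the factors of finite concatenations of lines.

Test $K_2$ rejects exactly the words of length $m+2$ that begin with an address letter $(b,c)$ and end with an address letter whose bit differs from $b\oplus c$.

Test $K_3$ accepts a word if at least one of the following holds.

- (a) It is not a sequence of two or more groups, each made of $m$ address letters followed by a content letter.
- (b) The number of marked letters before its final letter differs from one.
- (c) Its final content may follow its initial content.
- (d) An address letter in its first group and one in its final group have different bits, and their distance is divisible by $m+1$.

For (d), the automaton guesses the first position, stores its bit, and counts modulo $m+1$ until it guesses the second. It then checks that exactly one content letter remains. All three tests have size at most $m$ times a polynomial in $|P|$, and they can be built in polynomial time.

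*Part 1.* Suppose that an infinite word is legal for $K_1$ and $K_2$. After a finite prefix it consists of cells whose addresses increase by one modulo $2^m$. After a marked cell, it therefore consists of lines of exactly $2^m$ cells.

In this suffix, (a), (b) and (d) all fail precisely for the factors that run from the start of a cell to the end of the cell in the same column of the next row. So the suffix is legal for $K_3$ exactly when it encodes a strip. Hence every legal word has a suffix encoding a strip, and every encoding of a strip is legal.

*Part 2.* Fix $|P|=2$ and $H=V=P^2$. Add a constant-size test $K_4$ that rejects exactly the words containing at least two marked letters flagged last. Every strip has infinitely many rows flagged last, so no infinite word is legal.

There is a strip whose clock repeatedly counts from $0$ to $2^{2^m}-1$, with only the final row of each count flagged last. In its encoding, the marked letters flagged last are more than $2^{2^m}$ positions apart. This encoding is $2^{2^m}$-legal. ∎

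### Proof of Theorem 2

*Orders.* Class I follows from Proposition 1 and Theorem 1.

In Class II, Proposition 2 gives $\kappa_{\mathcal S}(n)\le1$. Two distinct types intersect, so the library is not contained in $\{\{\varepsilon\},\Delta\}$. It therefore has a lossy type $S\ne\{\varepsilon\}$. Consider the three-state plant in which an unobservable normal event leads to an unobservable self-loop, and an unobservable fault leads to a self-loop of type $S$. It is $\varphi_1$-diagnosable but not $\varphi_0$-diagnosable.

Class III follows from Propositions 1 and 3.

In Class IV, Theorem 1 gives $\kappa_{\mathcal S}(n)\le n2^n2^{2^n}$. Let $G_m$ be obtained by applying Lemma 3 to the tests of Lemma 4(2). It has $O(m)$ states, is almost surely diagnosable, and has order greater than $2^{2^m}$. Since $\kappa_{\mathcal S}$ is nondecreasing, $\kappa_{\mathcal S}(n)=2^{2^{\Theta(n)}}$.

*Complexity.* The conditions in Propositions 1 and 2 can be checked by guessing paths while storing a constant number of states, transitions and readings. They are therefore in NL. Since NL is closed under complement, almost-sure diagnosability is in NL in Classes I–III.

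For an arbitrary plant, the proof of Theorem 1 shows that a trap exists exactly when, for some faulty $u$ and some following path of length $\ell_n$, no $\mathcal E_i$ contains $\emptyset$. Guess $u$ one step at a time, storing its state, its fault status and $B(u)$. Then guess the path, storing its state, $\mathcal E_i$ and a counter. This takes exponential space, so Savitch's theorem gives membership in EXPSPACE.

In Class IV, Lemmas 3 and 4(1) reduce corridor tiling to the complement of almost-sure diagnosability. Hardness follows because EXPSPACE is closed under complement. ∎

### Proof of Theorem 3

Take $G_m$ as above, with $n=O(m)$ states, and put $g=2^{2^m}$. Let $\pi=\tau_1\cdots\tau_g$ be the initial part of the faulty run of a $g$-legal word, so that $\tau_1$ is the fault.

Extend any realization of $\pi$ by reading $e_0$ at all later stars. Every challenge then lies within the first $g$ frames. By (U), all realizations of $\pi$ are undetected.

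Let $\mathcal B$ be an NBA for $\varphi$ with $h$ states, and put $R=n^2h$. In a computation of $\mathcal B$, count the steps that enter an accepting state.

*No computation on a realization of a prefix of $\pi$ has more than $R$ such steps.* Suppose otherwise, and fix a normal string with the same observation as that realization. At each counted step, record three states: the plant state, the state of $\mathcal B$, and the end state of the shortest prefix of the normal string having the observation produced so far. Two of these triples coincide. Repeating the segment between them gives an undetected faulty string accepted by $\mathcal B$. By Lemma 1, this contradicts $\varphi$-diagnosability.

For a state $y$ of $\mathcal B$, let $f_i(y)$ be the largest count among computations ending in $y$ on realizations of $\tau_1\cdots\tau_i$. Put $f_i(y)=-\infty$ if there is no such computation. Then $f_i$ takes values in $\{-\infty,0,\dots,R\}$, and $f_{i+1}$ is determined by $f_i$ and $\tau_{i+1}$.

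If $g\ge n(R+2)^h$, two indices $i<j$ have the same plant state and satisfy $f_i=f_j$. Consider the run $\tau_1\cdots\tau_i(\tau_{i+1}\cdots\tau_j)^\omega$. Every computation of $\mathcal B$ on every realization of this run enters accepting states at most $R$ times. No realization satisfies $\varphi$, contrary to soundness.

Therefore $2^{2^m}<n(n^2h+2)^h$, which gives $h=\Omega(2^m/m)$. ∎
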